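\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate,indentfirst}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\rbb}{\mathbb{R}}
\newcommand{\ebb}{\mathbb{E}}
\newcommand{\pbb}{\mathbb{P}}
\newcommand{\inn}[1]{\langle#1\rangle}
\newcommand{\nrm}[2]{\|#2\|_{L^{#1}}}
\numberwithin{equation}{section}

\title{Exact Convergence Rates of Online Mirror Descent\\ beyond Strongly Smooth Mirror Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the mirror map governs the rate of the last iterate of online mirror descent on smooth, strongly convex risks. For the $p$-norm divergence with $1<p<2$, whose rates were left open by Lei and Zhou, sparsity of the target slows the algorithm down. On every problem with nondegenerate noise whose minimizer has both zero and nonzero coordinates, the best rate over all step size sequences is $T^{-2/(4-p)}$ in mean square and $T^{-p/2}$ in Bregman distance. For a general mirror map whose gradient has linear growth, the mean square rate $T^{-2/3}$ is always attainable. If one directional derivative of the map is Lipschitz at the minimizer, the worst-case rate $T^{-2/(3-\alpha)}$ is attainable if and only if the gradient is $\alpha$-H\"older there. Step sizes chosen for a known horizon attain $T^{-1}\log^3T$ for all these maps, so not knowing the horizon can cost a power of $T$ on a single least squares problem in the plane. The upper bounds come from a chaining argument over time scales in the dual space.
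\end{abstract}

\section{Introduction}

Mirror descent \cite{NY} adapts a gradient method to the geometry of a learning problem through a differentiable, strongly convex mirror map $\Psi:\rbb^d\to\rbb$. Let $z_1,z_2,\ldots$ be independent copies of a sample $Z$, let $f(w,z)$ be a loss, and let $w^*$ minimize the risk $F(w)=\ebb[f(w,Z)]$. Given $w_1\in\rbb^d$ and deterministic step sizes $\eta_t>0$, the {\bf online mirror descent} (OMD) algorithm is
\begin{equation}\label{omd}
\nabla\Psi(w_{t+1})=\nabla\Psi(w_t)-\eta_t\nabla f(w_t,z_t),\qquad t\ge1 .
\end{equation}
Its error is measured by the squared Euclidean distance $|w_T-w^*|^2$ or by the Bregman distance $D_\Psi(w^*,w_T)$, where $D_\Psi(v,w)=\Psi(v)-\Psi(w)-\inn{v-w,\nabla\Psi(w)}$.

Lei and Zhou \cite{LZ} proved that, for noisy problems and under mild assumptions, the expected Bregman distance tends to zero exactly when $\eta_t\to0$ and $\sum_t\eta_t=\infty$. For strongly smooth $\Psi$ and strongly convex $F$ they also found the optimal rate $1/T$, attained with $\eta_t$ proportional to $1/t$. The standard mirror map for sparse problems is the {\bf $p$-norm divergence} $\Psi_p(w)=\frac12\|w\|_p^2$ with $1<p<2$, often with $p=1+1/\log d$ \cite{DSST}. It is strongly convex \cite{BCL}, but not strongly smooth when $d>1$, and its rates are posed as a question in \cite[Section 2.4]{LZ}.

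We answer this question with matching upper and lower bounds. We also give {\bf necessary and sufficient conditions on the mirror map} for each rate between $T^{-2/3}$ and $T^{-1}$. The least squares case, proved in Section \ref{sec:explicit}, shows the main phenomena. Throughout, we write
$$S_t=1+\sum_{s<t}\eta_s ,$$
and $\asymp$ means that the ratio of the two sides lies between two positive constants for all large $T$.

\begin{theorem}\label{thm:ls}
Let $Z=(X,Y)$ and $f(w,Z)=\frac12(\inn{w,X}-Y)^2$, where $X$ is bounded and $Y$ has moments of all orders. Assume that $\ebb[XX^\top]$ and $\ebb[(Y-\inn{w^*,X})^2XX^\top]$ are positive definite. Let $\Psi=\Psi_p$ with $1<p<2$, and let $w_1$ be arbitrary. If $w^*$ has both zero and nonzero coordinates, the following statements hold.
\begin{enumerate}[(a)]
\item For $\eta_t=\eta_1t^{-a}$ with $0<a\le1$,
\begin{equation}\label{exact}
\ebb|w_T-w^*|^2\asymp\eta_T+S_T^{-\frac{2}{2-p}},\qquad
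\ebb[D_\Psi(w^*,w_T)]\asymp\eta_T+S_T^{-\frac{p}{2-p}} .
\end{equation}
\item For every step size sequence,
$$\limsup_{T\to\infty}T^{\frac{2}{4-p}}\,\ebb|w_T-w^*|^2>0,\qquad
\limsup_{T\to\infty}T^{\frac p2}\,\ebb[D_\Psi(w^*,w_T)]>0 .$$
These two rates are attained in (a) by $a=\frac2{4-p}$ and $a=\frac p2$, respectively.
\item Step sizes depending on $T$ can achieve $\ebb|w_T-w^*|^2=O(T^{-1}\log^3T)$.
\end{enumerate}
For every other $w^*$, both errors are $O(1/T)$ when $\eta_t=\eta_1/t$ and $\eta_1$ is large enough.
\end{theorem}

Thus, as a function of $T$, the $p$-norm algorithm is slowest on the sparse targets for which it is intended. On such targets the step sizes $\eta_1/t$, which are optimal for strongly smooth maps, give only a negative power of $\log T$. As $p\downarrow1$, the best mean square exponent decreases to $2/3$. We shall see that no mirror map in the class considered in \cite{LZ} does worse.

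Our starting point is that $w_t-w^*$ is the gradient of a convex function at the dual iterate. A key inequality bounds this gradient by an average speed of the dual trajectory. It holds with constant exactly one, so it can be iterated over all time scales without loss.

\section{Main Results}

We make the following assumptions throughout. The mirror map is differentiable, strongly convex, and satisfies the incremental condition of \cite{LZ},
\begin{equation}\label{incr}
|\nabla\Psi(w)|\le C(1+|w|),\qquad w\in\rbb^d .
\end{equation}
For almost every $z$, the loss $f(\cdot,z)$ is convex with an $L$-Lipschitz gradient. The risk $F$ is strongly convex, and for some positive definite matrix $H$,
$$\nabla F(w)=H(w-w^*)+O(|w-w^*|^2)\qquad\text{as }w\to w^* .$$
The vector $\zeta=\nabla f(w^*,Z)$ has moments of all orders. Besides least squares, this covers for example regularized logistic regression with bounded inputs. We call the noise \emph{nondegenerate} if $\ebb[\zeta\zeta^\top]$ is positive definite; this is needed only for lower bounds. Constants may depend on the dimension, so the choice of norm on $\rbb^d$ is immaterial.

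\begin{definition}
Let $0\le\alpha\le1$. The gradient $\nabla\Psi$ is \emph{$\alpha$-H\"older at $w^*$} if $|\nabla\Psi(w)-\nabla\Psi(w^*)|=O(|w-w^*|^\alpha)$ as $w\to w^*$. For $\alpha=1$ we call it \emph{Lipschitz at $w^*$}. It \emph{has a Lipschitz direction at $w^*$} if $\inn{e,\nabla\Psi(w)-\nabla\Psi(w^*)}=O(|w-w^*|)$ for some vector $e\ne0$.
\end{definition}

The case $\alpha=0$ imposes no restriction.

\subsection{Statements of general results}

The first result, proved in Section \ref{sec:upper}, applies to every mirror map. The step sizes need not be monotone.

\begin{theorem}\label{thm:upper}
\begin{enumerate}[(a)]
\item Let $\nabla\Psi$ be $\alpha$-H\"older at $w^*$ with $0\le\alpha<1$. Suppose that $\eta_t\le\kappa S_t^{-\nu}$ for all $t$, where $0<\nu\le\frac2{1-\alpha}$. Then
$$\ebb|w_T-w^*|^2\le CS_T^{-\nu},\qquad T\ge1 .$$
The constant depends on the step sizes only through $\kappa,\nu$, and is uniform over bounded sets of initial vectors. In particular, $\eta_t=\eta_1t^{-2/(3-\alpha)}$ gives the rate $O(T^{-2/(3-\alpha)})$, and $\eta_t=\eta_1t^{-2/3}$ gives $O(T^{-2/3})$ for every mirror map.
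\item For $T\ge3$, let $\lambda=T^{-1}\log T$ and $\eta_t=\sqrt\lambda\,e^{-\lambda t}$. Then, for every mirror map, $\ebb|w_T-w^*|^2\le CT^{-1}\log^3T$ with $C$ independent of $T$.
\end{enumerate}
\end{theorem}

The second result, proved in Section \ref{sec:lower}, is a converse. For a given step size sequence, let $\mathcal R_T$ be the supremum of $\ebb|w_T-w^*|^2$ over all initial vectors with $|w_1-w^*|\le1$ and over two algorithms: \eqref{omd} and its noiseless version, in which $f$ is replaced by $F$.

\begin{theorem}\label{thm:iff}
Assume that the noise is nondegenerate and that $\nabla\Psi$ has a Lipschitz direction at $w^*$.
\begin{enumerate}[(a)]
\item Let $0<\alpha\le1$. Some step size sequence satisfies $\mathcal R_T=O(T^{-2/(3-\alpha)})$ if and only if $\nabla\Psi$ is $\alpha$-H\"older at $w^*$.
\item Fix any one initial vector. Some step size sequence in \eqref{omd} satisfies $\ebb|w_T-w^*|^2=O(1/T)$ if and only if $\nabla\Psi$ is Lipschitz at $w^*$.
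\end{enumerate}
\end{theorem}

The Lipschitz direction cannot be dispensed with, as an example at the end of Section \ref{sec:explicit} shows. The slowdown is caused by the presence of two kinds of directions. Those in which $\nabla\Psi$ is steep need large steps to make progress, and those in which it is Lipschitz need small steps to suppress noise.

\subsection{Results for the $p$-norm divergence and related maps}

For the following class, the rates can be determined on each individual problem.

\begin{definition}
Let $1<p<2$ and $q=\frac p{p-1}$. The map $\Psi$ is \emph{of mixed type $p$ at $w^*$} if, at $w^*$, its gradient is $(p-1)$-H\"older, is not Lipschitz, and has a Lipschitz direction, and if for $w$ near $w^*$,
\begin{equation}\label{mixed}
\inn{w-w^*,\nabla\Psi(w)-\nabla\Psi(w^*)}\le C\big(|w-w^*|^2+|\nabla\Psi(w)-\nabla\Psi(w^*)|^q\big).
\end{equation}
\end{definition}

\begin{proposition}\label{prop:pnorm}
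Let $1<p<2$. The map $\Psi_p$ satisfies \eqref{incr}. It is of mixed type $p$ at every vector having both zero and nonzero coordinates. At every other vector its gradient is Lipschitz.
\end{proposition}

\begin{theorem}\label{thm:mixed}
Assume that the noise is nondegenerate and that $\Psi$ is of mixed type $p$ at $w^*$. Let $w_1$ be arbitrary.
\begin{enumerate}[(a)]
\item The estimates \eqref{exact} hold for $\eta_t=\eta_1t^{-a}$ with $0<a\le1$.
\item No step size sequence satisfies $\ebb|w_T-w^*|^2=o(T^{-2/(4-p)})$.
\end{enumerate}
\end{theorem}

Both statements are proved in Section \ref{sec:explicit}.

\subsection{Comparison and discussion}

For a general mirror map, the best last iterate bound that we know is of order $T^{-1/2}\log T$ for the excess risk; see Liu and Zhou \cite{LiuZ}. Their faster rates require strong convexity relative to $\Psi$, which fails for $\Psi_p$ at a sparse nonzero target. Azizian, Iutzeler, Malick and Mertikopoulos \cite{AIMM} related the last iterate rate of optimistic mirror descent to a local exponent of the Bregman distance, the Legendre exponent, which plays the role of our $\alpha$. Their bounds for stochastic problems are upper bounds obtained from a scalar recursion for that distance. For $\Psi_p$, a recursion of this kind reads $x_{t+1}\le x_t-c\eta_tx_t^{2/p}+C\eta_t^2$, and with the best polynomial step sizes it gives $T^{-p/(4-p)}$. Both optimal rates in Theorem \ref{thm:ls} are polynomially faster. Our lower bounds for $\Psi_p$ hold for each problem and all step size sequences. In Theorem \ref{thm:iff}(b), sufficiency is essentially \cite[Theorem 2(b)]{LZ}, and necessity is new.

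Flammarion and Bach \cite{FB} proved an $O(1/T)$ bound for the \emph{averaged} iterate of stochastic dual averaging on least squares problems in general geometries. Theorem \ref{thm:ls} shows that the last iterate cannot match it at all times. We use the same metric $H^{-1}$ on the dual space as they do. Viewing such an iteration as gradient descent on a dual function is also familiar from the linearized Bregman method \cite{Yin}.

The benefit of knowing the horizon has been studied for Euclidean methods. For nonsmooth convex problems it is logarithmic \cite{JNN,KS}. For least squares, Ge, Kakade, Kidambi and Netrapalli \cite{GKKN} showed that a sequence chosen without the horizon can lose a factor close to the condition number infinitely often, while geometrically decaying steps lose only logarithmic factors. Their work is the closest precedent for the conflict between directions described above, and the step sizes in Theorem \ref{thm:upper}(b) follow their idea. Here the effective condition number diverges along the trajectory, and the loss becomes a power of $T$.

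Our results concern the dependence on $T$ for a fixed problem. They do not conflict with the favorable dependence of $\Psi_p$ on the dimension, and we leave sharp joint bounds in $d$ and $T$ open.

\section{A Key Inequality and Idea of Analysis}

The substitution $w\mapsto H^{1/2}w$, made in both $\Psi$ and $f$, preserves the form of \eqref{omd} and the Bregman distance. It preserves all our assumptions and definitions up to constants. We therefore assume $H=I$ in the general proofs. Let $\sigma$ and $\mu$ be the strong convexity constants of $\Psi$ and $F$. The letters $c,C$ denote positive constants which may change from line to line.

To a vector $w$ we associate
$$h=w-w^*,\qquad\theta=\nabla\Psi(w)-\nabla\Psi(w^*),\qquad b=\nabla F(w).$$
The map $h\mapsto\theta$ is a homeomorphism of $\rbb^d$. Define
$$G(\theta)=\sup_{v\in\rbb^d}\{\inn{\theta,v}-D_\Psi(w^*+v,w^*)\}.$$
By convex duality, $G$ is convex with a $\sigma^{-1}$-Lipschitz gradient, $\nabla G(\theta)=h$, and $G(\theta)=D_\Psi(w^*,w)$. Our assumptions give
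\begin{gather}
\tfrac\sigma2|h|^2\le G(\theta)\le\inn{h,\theta},\qquad\sigma|h|\le|\theta|,\label{Gfacts}\\
\inn{h,b}\ge\mu|h|^2,\qquad|b|\le L|h|,\qquad|b-h|\le C\min\{|h|,|h|^2\}.\label{bfacts}
\end{gather}
By \eqref{incr}, $|\theta|\le C|h|$ outside any fixed neighborhood of $w^*$. Hence \eqref{mixed} and the bound defining a Lipschitz direction hold globally once they hold locally. Similarly, the $\alpha$-H\"older condition gives
\begin{equation}\label{holder}
|\theta|\le C(|h|^\alpha+|h|),\qquad|\theta|\le\frac{G(\theta)}s+C(s^\alpha+s)\quad\text{for all }s>0 .
\end{equation}
For the second bound, take $v=s\theta/|\theta|$ in the definition of $G$ and use the first to get $D_\Psi(w^*+v,w^*)\le C(s^{1+\alpha}+s^2)$. If $\alpha=p-1>0$, choosing $s$ to be a small multiple of $\min\{|\theta|^{1/\alpha},|\theta|\}$ yields
\begin{equation}\label{growth}
G(\theta)\ge c\min\{|\theta|^q,|\theta|^2\},\qquad q=\tfrac p{p-1}.
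\end{equation}

Let $h_t,\theta_t,b_t$ correspond to $w_t$, and let $\ebb_t$ denote expectation given $z_1,\ldots,z_{t-1}$. Put $g_t=\nabla f(w_t,z_t)$, $\zeta_t=\nabla f(w^*,z_t)$ and $\xi_t=g_t-b_t$. Then $\ebb_t\xi_t=\ebb_t\zeta_t=0$ and $|g_t-\zeta_t|\le L|h_t|$. The algorithm becomes a perturbed gradient descent on $G$:
\begin{equation}\label{dual}
\theta_{t+1}=\theta_t-\eta_tg_t=\theta_t-\eta_t\nabla G(\theta_t)-\eta_t(b_t-h_t)-\eta_t\xi_t .
\end{equation}
For $\eta_t$ below a fixed threshold, smoothness of $G$ gives the one-step estimate of \cite{LZ},
\begin{equation}\label{onestep}
\ebb_tG(\theta_{t+1})\le G(\theta_t)-\tfrac\mu2\eta_t|h_t|^2+C\eta_t^2 .
\end{equation}

Estimate \eqref{onestep} controls time averages of $|h_t|^2$. Passing to the last iterate by comparing suffix averages, as in \cite{SZ}, costs a logarithm. We use the following inequality instead. Potentials like the one in its proof are standard for gradient descent (see \cite{TB}); we center ours at the endpoint of the trajectory.

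\begin{lemma}\label{lem:key}
Let $y_{t+1}=y_t-\eta_t\nabla G(y_t)$ with $0<\eta_t\le\sigma$ for $m\le t<n$. Then each step is a nonexpansive map fixing $0$, the sequence $|\nabla G(y_t)|$ is nonincreasing, and
\begin{equation}\label{key}
|\nabla G(y_n)|\le\frac{|y_n-y_m|}{S_n-S_m}\le|\nabla G(y_m)| .
\end{equation}
\end{lemma}

\begin{proof}
Convexity and smoothness give, for all $y,y'$,
\begin{equation}\label{interp}
G(y)\ge G(y')+\inn{\nabla G(y'),y-y'}+\tfrac\sigma2|\nabla G(y)-\nabla G(y')|^2 .
\end{equation}
Adding the same inequality with $y,y'$ exchanged gives co-coercivity of $\nabla G$, which implies nonexpansiveness. With $v_t=\nabla G(y_t)$, it also gives $\inn{v_t-v_{t+1},v_t}\ge|v_t-v_{t+1}|^2$. So $|v_{t+1}|\le|v_t|$, and the right inequality in \eqref{key} follows.

Put $s_t=S_t-S_m$ and
$$E_t=s_t^2|v_t|^2+2s_t\big(G(y_t)-G(y_n)\big)+|y_t-y_n|^2 .$$
By \eqref{interp} and by convexity, respectively,
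\begin{gather*}
G(y_t)-G(y_{t+1})\ge\tfrac{\eta_t}2\big(|v_t|^2+|v_{t+1}|^2\big),\\
|y_{t+1}-y_n|^2\le|y_t-y_n|^2-2\eta_t\big(G(y_t)-G(y_n)\big)+\eta_t^2|v_t|^2 .
\end{gather*}
Consequently,
\begin{align*}
E_{t+1}-E_t&\le s_{t+1}^2|v_{t+1}|^2-s_t^2|v_t|^2-s_{t+1}\eta_t\big(|v_t|^2+|v_{t+1}|^2\big)+\eta_t^2|v_t|^2\\
&=s_ts_{t+1}\big(|v_{t+1}|^2-|v_t|^2\big)\le0 .
\end{align*}
The inequality $E_n\le E_m$ is the left inequality in \eqref{key}.
\end{proof}

The middle term of \eqref{key} is a $2/(S_n-S_m)$-Lipschitz function of $y_m$. Over a long stretch it is therefore much less sensitive to noise than the gradient itself. Our upper bounds follow this quantity through blocks of geometrically decreasing length.

The lower bounds combine two facts. In a Lipschitz direction, a small error forces small steps. With small steps, the iterates have positive probability of staying forever in a region where $G$ is very flat.

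\section{Upper Bounds for General Mirror Maps}\label{sec:upper}

\subsection{Chaining over time scales}

\begin{proposition}\label{prop:chain}
Let $k\ge2$ and $S_T\ge8$. Suppose that $\eta_t\le\min\{\sigma,1\}$ whenever $t<T$ and $S_{t+1}\ge S_T/2$. Define the integer $J$ by $2^{J+2}\le S_T<2^{J+3}$, and put
$$W=\{t<T:S_t\ge S_T/2\},\qquad m=\max_{t\in W}\nrm{2k}{h_t},$$
$$\bar\eta_i=\max\{\eta_t:t<T,\ S_T-S_t\le2^{i+2}\}.$$
Then, with $C$ independent of $T$, $w_1$ and the step sizes,
\begin{equation}\label{chain}
\nrm k{h_T}\le C\Big\{\frac1{S_T}\max_{t\in W}\nrm k{\theta_t}+(1+m)\sum_{i=0}^{J-1}\sqrt{2^{-i}\bar\eta_i}+Jm^2\Big\}.
\end{equation}
\end{proposition}

\begin{proof}
Set $t_0=T$. For $0\le i<J$, let $t_{i+1}$ be the largest index with $\tau_i:=S_{t_i}-S_{t_{i+1}}\ge2^i$. By induction these indices exist and satisfy
$$2^i\le\tau_i\le2^i+1,\qquad S_T-S_{t_{i+1}}\le2^{i+2}-2\le S_T/2 .$$
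Let $\Gamma_i$ be the composition, in time order, of the maps $y\mapsto y-\eta_t\nabla G(y)$ for $t_{i+1}\le t<t_i$. Define
$$\Phi_i(y)=\frac{|\Gamma_iy-y|}{\tau_i},\qquad\Delta_i=\theta_{t_i}-\Gamma_i\theta_{t_{i+1}} .$$
By Lemma \ref{lem:key}, $\Phi_i$ is $2/\tau_i$-Lipschitz, $\Phi_i(0)=0$, and
$$|\nabla G(\Gamma_iy)|\le\Phi_i(y)\le|\nabla G(y)| .$$
It follows that $|h_T|\le\Phi_0(\theta_{t_1})+|\Delta_0|/\sigma$ and, for $1\le i<J$,
$$\Phi_{i-1}(\theta_{t_i})\le\Phi_{i-1}(\Gamma_i\theta_{t_{i+1}})+\frac{2|\Delta_i|}{\tau_{i-1}}\le\Phi_i(\theta_{t_{i+1}})+2^{2-i}|\Delta_i| .$$
Summing and using $\tau_{J-1}\ge S_T/16$, we obtain the pathwise bound
\begin{equation}\label{pathwise}
|h_T|\le\frac{32|\theta_{t_J}|}{S_T}+C\sum_{i=0}^{J-1}2^{-i}|\Delta_i| .
\end{equation}

To estimate $\Delta_i$ we use Rio's inequality \cite{Rio}: if $k\ge2$ and $\ebb[V\,|\,U]=0$, then
$$\nrm k{U+V}^2\le\nrm kU^2+(k-1)\nrm kV^2 .$$
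It extends from scalars to vectors by taking inner products with an independent standard Gaussian vector. Let $y_t$ be the unperturbed trajectory started from $\theta_{t_{i+1}}$ at time $t_{i+1}$, and put $d_t=\nrm k{\theta_t-y_t}$. By \eqref{dual} and nonexpansiveness,
$$d_{t+1}^2\le\big(d_t+\eta_t\nrm k{b_t-h_t}\big)^2+(k-1)\eta_t^2\nrm k{\xi_t}^2 .$$
Induction over the block gives
$$\nrm k{\Delta_i}\le\sum_t\eta_t\nrm k{b_t-h_t}+\Big((k-1)\sum_t\eta_t^2\nrm k{\xi_t}^2\Big)^{1/2},$$
with both sums over $t_{i+1}\le t<t_i$. Here $\nrm k{b_t-h_t}\le Cm^2$ and $\nrm k{\xi_t}\le C(1+m)$. Thus $\nrm k{\Delta_i}\le C2^im^2+C(1+m)\sqrt{2^i\bar\eta_i}$, and \eqref{pathwise} proves the claim.
\end{proof}

\subsection{Deriving the rates}

The terms on the right of \eqref{chain} are controlled by the next lemma, which is proved in the appendix.

\begin{lemma}\label{lem:moment}
Let $\beta>1$. Let $U:\rbb^d\to[0,\infty)$ have a Lipschitz gradient and satisfy
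$$|h|^2\le CU(\theta),\qquad\inn{\nabla U(\theta),b}\ge c\big(|h|^2+\min\{U(\theta)^\beta,U(\theta)\}\big)$$
for all $\theta$. If $\eta_t\le\kappa S_t^{-\nu}$ with $0<\nu\le\frac\beta{\beta-1}$, then $\nrm k{U(\theta_t)}\le C_kS_t^{-\nu/\beta}$ for all $k$ and $t$. The constants are uniform in the sense of Theorem \ref{thm:upper}(a).
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
(a) By \eqref{Gfacts} and \eqref{holder}, $G\le C(|h|^{1+\alpha}+|h|^2)$. So Lemma \ref{lem:moment} applies to $U=G$ with $\beta=\frac2{1+\alpha}$, for which $\frac\beta{\beta-1}=\frac2{1-\alpha}$. Put $r_t=S_t^{-\nu/2}\le1$. For every $k$ we obtain
\begin{equation}\label{crude}
\nrm k{G(\theta_t)}\le C_kr_t^{1+\alpha},\qquad\nrm{2k}{h_t}^2\le C_kr_t,\qquad\nrm k{\theta_t}\le C_kr_t^\alpha ,
\end{equation}
where the last bound uses \eqref{holder} with $s=r_t$.

These bounds settle the case where $S_T$ is at most a constant. For larger $S_T$, Proposition \ref{prop:chain} applies. The condition on $\nu$ gives $r_T^\alpha/S_T\le r_T$, and $\bar\eta_i\le Cr_T^2$ for $i<J$. Therefore
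$$\nrm k{h_T}\le C_k\Big(r_T+\log(2S_T)\max_{t\in W}\nrm{2k}{h_t}^2\Big).$$
Inserting \eqref{crude} shows that $\nrm k{h_T}\le C_kr_T\log(2S_T)$ for all $k$ and $T$. Inserting this improved bound in turn gives
\begin{equation}\label{allk}
\nrm k{h_T}\le C_k\big(r_T+r_T^2\log^3(2S_T)\big)\le C_kr_T .
\end{equation}
For $\eta_t=\eta_1t^{-2/(3-\alpha)}$ we have $\eta_t\asymp S_t^{-2/(1-\alpha)}$, which gives the stated rates.

(b) It suffices to consider large $T$. Summing the geometric series gives $c\lambda^{-1/2}\le S_T$ and $S_t\le2\lambda^{-1/2}$ for all $t$. Hence $\eta_t\le2/S_t$, and we may use \eqref{crude} and \eqref{allk} with $\alpha=0$, $\nu=1$, $\kappa=2$. For $t\in W$ they give $\nrm2{\theta_t}\le C$ and $\nrm4{h_t}^2\le C\sqrt\lambda$. Moreover,
$$\eta_t=(1-e^{-\lambda})(S_T-S_t)+\eta_T\le\lambda(S_T-S_t+1),\qquad t<T,$$
so $\bar\eta_i\le5\lambda2^i$. Since $J\le C\log T$, \eqref{chain} yields $\nrm2{h_T}\le C\sqrt\lambda\log T$.
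\end{proof}

\section{Lower Bounds and Necessary Conditions}\label{sec:lower}

In this section the noise is nondegenerate. We write $A_t=\ebb|h_t|^2$ and $\Theta_t=\ebb|\theta_t|^2$.

\subsection{Small errors force small steps}

\begin{lemma}\label{lem:variance}
Let $e$ be a Lipschitz direction, put $u_t=\ebb\inn{e,\theta_t}^2$, and suppose that $A_t\to0$. Then $u_t\le CA_t$, $\Theta_t\to0$, $\eta_t\to0$ and $\sum_t\eta_t=\infty$. For large $t$,
\begin{equation}\label{lowerrec}
u_{t+1}\ge u_t-C\eta_t\sqrt{u_tA_t}+c\eta_t^2,\qquad\Theta_{t+1}\ge(1-C\eta_t)\Theta_t+c\eta_t^2 .
\end{equation}
For large $T$, with $\bar A_T=\max_{T\le t\le2T}A_t$,
\begin{equation}\label{budget}
S_{2T}-S_T\le C(1+T\bar A_T),\qquad\sum_{t=T}^{2T-1}\eta_t^2\le C\bar A_T(1+T\bar A_T).
\end{equation}
\end{lemma}

\begin{proof}
The bound $u_t\le CA_t$ follows from the definition of $e$. For each $\varepsilon>0$, continuity and \eqref{incr} give $|\theta|\le\varepsilon+C_\varepsilon|h|$, so $\Theta_t\to0$. Since $\nrm2{g_t-\zeta_t}\to0$, both $\ebb\inn{e,g_t}^2$ and $\ebb|g_t|^2$ have positive limits. Expanding the squares in $\theta_{t+1}=\theta_t-\eta_tg_t$ and using \eqref{Gfacts} and \eqref{bfacts} proves \eqref{lowerrec}.

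The first recursion gives $c\eta_t^2\le CA_{t+1}+C\eta_tA_t$, so $\eta_t\to0$. If $\sum_t\eta_t$ were finite, the second would give $\liminf_t\Theta_t>0$, a contradiction.

Let $B=S_{2T}-S_T$ and $V=\sum_{t=T}^{2T-1}\eta_t^2$. Summing the first recursion gives $V\le C\bar A_T(1+B)$. Together with $B^2\le TV$, this proves \eqref{budget}.
\end{proof}

\subsection{Small steps force slow convergence}

\begin{proposition}\label{prop:slow}
Suppose that \eqref{mixed} holds with $q>2$ and that $\nabla\Psi$ is not Lipschitz at $w^*$. If
\begin{equation}\label{smallsteps}
\sum_t\eta_t=\infty,\qquad\sum_t\eta_t^2S_t^{2/(q-2)}<\infty,
\end{equation}
then there are $c>0$ and $n$ such that, with positive probability,
$$|\theta_t|\ge cS_t^{-1/(q-2)}\qquad\text{for all }t\ge n .$$
\end{proposition}

\begin{proof}
\emph{Step 1: a barrier.} By \eqref{mixed}, \eqref{Gfacts} and \eqref{bfacts}, there is $C_1$ such that
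$$\max\{G(\theta),\inn{\theta,b}\}\le C_1(|h|^2+|\theta|^q)\qquad\text{for }|\theta|\le1 .$$
Put $K=(2C_1+1)/\mu$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. For $s>0$ define
$$R(\theta,s)=\frac{s^2+KG(\theta)}{|\theta|^2},\qquad\varphi(\theta,s)=\chi(R(\theta,s)),\qquad\varphi(0,s)=1 .$$
We have $\varphi=1$ where $|\theta|\le s$. Where $|\theta|>s/2$, the quantities $R$, $|\theta||\nabla R|$, and $|\theta|^2$ times the local Lipschitz constant of $\nabla R$ are bounded. This is because $G\le C|\theta|^2$ and $\nabla G$ is Lipschitz and vanishes at $0$. Hence the gradient of $\varphi$ in $(\theta,s)$ is $Cs_0^{-2}$-Lipschitz on $\rbb^d\times[s_0,\infty)$ for every $s_0>0$.

We claim that there are $\delta\in(0,1]$ and $\Lambda>0$ with
\begin{equation}\label{barrier}
-\inn{\nabla_\theta\varphi,b}-\Lambda s^{q-1}\partial_s\varphi\le0\qquad\text{for }|\theta|\le\delta,\ s>0 .
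\end{equation}
Only points with $\frac12\le R\le1$ matter. There the left side is $\chi'(R)|\theta|^{-2}$ times
$$-2\Lambda s^q-K\inn{h,b}+2R\inn{\theta,b}\le-2\Lambda s^q-|h|^2+2C_1|\theta|^q .$$
The condition $R\ge\frac12$ gives $|\theta|^2\le2s^2+2KC_1(|h|^2+|\theta|^q)$. For small $\delta$ the last term can be absorbed, and then $|\theta|^q\le C_2(s^q+|h|^q)$. Since $|h|\le\delta/\sigma$, decreasing $\delta$ ensures $2C_1C_2|h|^q\le|h|^2$. Thus \eqref{barrier} holds with $\Lambda=C_1C_2$.

\emph{Step 2: reaching the flat region.} The vector $\zeta$ is centered with nonsingular covariance, so its support meets every open half-space bounded by a hyperplane through $0$. By compactness of the sphere and the bound $|\nabla f(w,Z)-\zeta|\le L|h|$, there are $c_1,M,\delta_1>0$ such that
\begin{equation}\label{steer}
\pbb\big(\inn{\nabla f(w,Z),v}\ge c_1,\ |\nabla f(w,Z)|\le M\big)>0\qquad\text{if }|v|=1,\ |\theta|\le\delta_1 .
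\end{equation}
Let $G_\delta=\inf_{|\theta|\ge\delta}G(\theta)>0$. Since $\nabla\Psi$ is not Lipschitz at $w^*$, \eqref{Gfacts} gives $\liminf_{\theta\to0}G(\theta)/|\theta|^2=0$. Choose $y\ne0$ with $|y|\le\min\{\delta,\delta_1\}/3$, $KG(y)\le|y|^2/8$ and $G(y)\le G_\delta/8$. Put $s^*=|y|/4$. On a ball $\mathcal B$ of some radius $\varepsilon>0$ around $y$, we have $\varphi(\cdot,s^*)=0$ and $G\le G_\delta/4$.

By \eqref{onestep} and \eqref{smallsteps}, $\sum_t\eta_tA_t<\infty$, so $\liminf_tA_t=0$. Hence $\pbb(|\theta_m|\le\delta_1/3)>0$ for arbitrarily large $m$. If $t$ is large and $\varepsilon\le|\theta_t-y|\le2\delta_1/3$, apply \eqref{steer} in the direction of $\theta_t-y$. With positive conditional probability,
$$|\theta_{t+1}-y|^2\le|\theta_t-y|^2-2c_1\varepsilon\eta_t+M^2\eta_t^2\le|\theta_t-y|^2-c_1\varepsilon\eta_t .$$
As $\sum_t\eta_t=\infty$, finitely many such steps lead into $\mathcal B$. Therefore $\pbb(\theta_n\in\mathcal B)>0$ for arbitrarily large $n$.

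\emph{Step 3: staying there.} Take such an $n$, large enough that $\Lambda\eta_t\le\frac12$ and \eqref{onestep} holds for $t\ge n$. Define $s_n=s^*$ and $s_{t+1}=s_t-\Lambda\eta_ts_t^{q-1}$. Then $s_{t+1}\ge s_t/2$ and $s_{t+1}^{2-q}\le s_t^{2-q}+C\eta_t$. It follows that $s_t\ge cS_t^{-1/(q-2)}$, with $c$ independent of $n$. On the event $|\theta_t|\le\delta$, Taylor's formula and \eqref{barrier} give
$$\ebb_t\varphi(\theta_{t+1},s_{t+1})\le\varphi(\theta_t,s_t)+C\eta_t^2S_t^{2/(q-2)} .$$
Thus the process
$$\varphi(\theta_t,s_t)+C\sum_{j\ge t}\eta_j^2S_j^{2/(q-2)},\qquad t\ge n,$$
stopped when $|\theta_t|>\delta$, is a nonnegative supermartingale. By \eqref{onestep}, so is $G(\theta_t)+C\sum_{j\ge t}\eta_j^2$.

Condition on $\theta_n\in\mathcal B$ and apply the maximal inequality to both processes. For large $n$, the probability that $|\theta_t|$ ever exceeds $\delta$ is at most $1/3$, and the probability that $\varphi(\theta_t,s_t)$ reaches $1$ before this happens is at most $1/3$. Outside these events, $|\theta_t|>s_t$ for all $t\ge n$.
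\end{proof}

\subsection{Necessary conditions on the mirror map}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
\emph{Sufficiency.} For $\alpha<1$, apply Theorem \ref{thm:upper}(a) to $f$ and to $F$. For $\alpha=1$ we have $G\le C|h|^2$, so \eqref{onestep} gives
$$\ebb G(\theta_{t+1})\le(1-c\eta_t)\ebb G(\theta_t)+C\eta_t^2$$
for large $t$. As in \cite{LZ}, the choice $\eta_t=\eta_1/t$ with $c\eta_1\ge2$ yields $\ebb G(\theta_T)=O(1/T)$, uniformly over bounded initial vectors. The same argument applies to the noiseless version.

\emph{Necessity for $\alpha<1$.} Put $\gamma=\frac2{3-\alpha}\in(\frac23,1)$ and suppose $\mathcal R_T=O(T^{-\gamma})$. Lemma \ref{lem:variance} gives $\eta_t\to0$ and $S_{2T}-S_T\le CT^{1-\gamma}$.

Run the noiseless algorithm from a point with $|h_1|=r\in(0,1]$. Strong convexity of $\Psi$ gives $\inn{b_t,w_{t+1}-w_t}\le-\sigma|w_{t+1}-w_t|^2/\eta_t$, so $F(w_{t+1})\le F(w_t)$ once $\eta_t\le\sigma/L$. Each of the finitely many earlier steps multiplies $|h_t|$ by at most $1+L\eta_t/\sigma$. Hence $|h_t|\le C\min\{r,t^{-\gamma/2}\}$. Since $\theta_t\to0$,
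$$|\theta_1|\le\sum_t\eta_t|b_t|\le C\sum_{j\ge0}2^{j(1-\gamma)}\min\{r,2^{-j\gamma/2}\}\le Cr^{3-2/\gamma}=Cr^\alpha .$$

\emph{Necessity for $\alpha=1$.} It suffices to prove necessity in (b). Suppose $A_t=O(1/t)$. By \eqref{budget}, $S_{2T}-S_T\le C$ and $\sum_{t\ge T}\eta_t^2\le C/T$. As $\Theta_t\to0$, we have $\theta_T=\sum_{t\ge T}\eta_t(b_t+\xi_t)$ in $L^2$, and so $\Theta_T\le C/T$.

The reverse bound follows by the argument of \cite{LZ}. Fix a large $t_0$ and put $\pi_t=\prod_{t<s<T}(1-C\eta_s)\in(0,1]$. By \eqref{lowerrec}, the Cauchy--Schwarz inequality and telescoping,
$$\Theta_T\ge c\sum_{t=t_0}^{T-1}\eta_t^2\pi_t\ge\frac cT\Big(\sum_{t=t_0}^{T-1}\eta_t\pi_t\Big)^2\ge\frac{c\eta_{t_0}^2}T .$$
Also, \eqref{lowerrec} gives $\Theta_{MT}\ge e^{-C(S_{MT}-S_T)}\Theta_T$ for integers $M\ge1$. Since $\Theta_T\asymp1/T$, there is an integer $M_0$ such that $S_{M_0T}-S_T\ge1$ for all large $T$.

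Let $I_T=\{T\le t<M_0T:\eta_t\le K/T\}$. The other steps in this interval sum to at most $(T/K)\sum_{t\ge T}\eta_t^2$, which is at most $\frac12$ for a large constant $K$. Hence $\sum_{t\in I_T}\eta_t\ge\frac12$, and
\begin{equation}\label{smallvar}
\frac1{4M_0T}\le\sum_{t\in I_T}\eta_t^2\le\frac CT .
\end{equation}

Suppose now that $\nabla\Psi$ is not Lipschitz at $w^*$. Then there are nonzero $y_i\to0$ with $\varepsilon_i=G(y_i)/|y_i|^2\to0$. Put $e_i=y_i/|y_i|$. Convexity gives $\inn{h,y_i}\le G(y_i)+\inn{h,\theta}$. Together with \eqref{Gfacts} and \eqref{bfacts}, this implies
$$\inn{e_i,b}\le\varepsilon_i|y_i|+C|\theta|^2/|y_i|\qquad\text{for all }\theta .$$
Take $T=T_i=\lceil\varepsilon_i^{-1}|y_i|^{-2}\rceil$. At any time $t\ge T$, the right side has expectation at most $C\sqrt{\varepsilon_i/T}$. Fix an integer $M\ge M_0$. The martingale $\sum_{t=T}^{MT-1}\eta_t(\xi_t-\zeta_t)$ has $L^2$ norm $O(1/T)$. So \eqref{dual} gives
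$$\inn{e_i,\theta_{MT}}\ge\inn{e_i,\theta_T}-\sum_{t=T}^{MT-1}\eta_t\inn{e_i,\zeta_t}-\varrho_i,\qquad\sqrt T\,\ebb|\varrho_i|\to0\quad(i\to\infty).$$
Take positive parts, and apply Jensen's inequality conditionally on $(z_t)_{t\in I_T}$. These samples are independent of $\theta_T$ and of the other $\zeta_t$. We obtain
$$\frac C{\sqrt M}\ge\sqrt T\,\ebb\inn{e_i,\theta_{MT}}_+\ge\ebb\Big(-C-\sqrt T\sum_{t\in I_T}\eta_t\inn{e_i,\zeta_t}\Big)_+-o(1),$$
where $C$ does not depend on $M$. By \eqref{smallvar}, the variance of the normalized sum lies between two positive constants, and its coefficients are at most $K/\sqrt T$. Lyapunov's central limit theorem shows that the lower limit of the right side is at least $\ebb(cN-C)_+>0$, where $N$ is standard normal and $c$ does not depend on $M$. This is a contradiction for large $M$.
\end{proof}

\section{Proving the Explicit Rates}\label{sec:explicit}

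\begin{proof}[Proof of Proposition \ref{prop:pnorm}]
We work in the original coordinates. The $j$-th component of $\nabla\Psi_p(w)$ is $\|w\|_p^{2-p}\operatorname{sgn}(w(j))|w(j)|^{p-1}$. Thus $|\nabla\Psi_p(w)|\le C|w|$, which gives \eqref{incr} and the Lipschitz property at $0$.

Near $w^*\ne0$, the factor $\|w\|_p^{2-p}$ is Lipschitz and lies between two positive constants. If $w^*(j)\ne0$, it follows that $|\theta(j)|\le C|h|$. If $w^*(j)=0$, then $|\theta(j)|$ is comparable to $|h(j)|^{p-1}$, and hence $h(j)\theta(j)\le C|\theta(j)|^q$. All the remaining assertions follow from these two cases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mixed}]
We use the identities
\begin{equation}\label{exponents}
\frac{q-1}{q-2}=\frac1{2-p},\qquad\frac q{q-2}=\frac p{2-p},\qquad1-2\gamma+\frac{2(1-\gamma)}{q-2}=\frac{p-2\gamma}{2-p}.
\end{equation}

\emph{Upper bounds in (a).} We have $\eta_t\le CS_t^{-\nu}$ for every $0<\nu\le\frac a{1-a}$, where the bound on $\nu$ is read as $\infty$ for $a=1$. Theorem \ref{thm:upper}(a), with $\alpha=p-1$ and $\nu=\min\{\frac a{1-a},\frac2{2-p}\}$, gives the upper bound for $A_T$.

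For the Bregman distance, let $U(\theta)=|\theta|^2+KG(\theta)$, which is comparable to $|\theta|^2$. By \eqref{incr} and \eqref{bfacts}, $|\theta||b-h|\le C|h|^2$. For large $K$, therefore,
$$\inn{\nabla U,b}=2\inn{\theta,h}+2\inn{\theta,b-h}+K\inn{h,b}\ge2G+|h|^2 .$$
By \eqref{growth}, Lemma \ref{lem:moment} applies with $\beta=q/2$. With $\nu=\min\{\frac a{1-a},\frac p{2-p}\}$, it gives
\begin{equation}\label{dualrate}
\nrm k{\theta_T}\le C_kS_T^{-\nu/q}\qquad\text{for all }k .
\end{equation}
Now \eqref{mixed} yields $\ebb G(\theta_T)\le C(A_T+\ebb|\theta_T|^q)\le CS_T^{-\nu}$, as required.

\emph{Lower bounds in (a).} Whenever \eqref{smallsteps} holds, Proposition \ref{prop:slow} combined with \eqref{holder} and \eqref{growth} gives, for large $T$,
\begin{equation}\label{bias}
A_T\ge cS_T^{-\frac2{2-p}},\qquad\ebb G(\theta_T)\ge cS_T^{-\frac p{2-p}} .
\end{equation}
By \eqref{exponents}, this applies to all $a\in(\frac p2,1]$.

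If $a\le\frac2{4-p}$, the upper bound gives $A_t\le C\eta_t$. By Young's inequality, \eqref{lowerrec} then becomes $u_{t+1}\ge(1-C\eta_t)u_t+c\eta_t^2$ for $t\ge t_0$, where $t_0$ is large. Since the steps decrease,
$$u_T\ge c\eta_T\sum_{t=t_0}^{T-1}\eta_t\prod_{t<s<T}(1-C\eta_s)\ge c\eta_{t_0}\eta_T .$$
So $A_T$ and $\ebb G(\theta_T)$ are both at least $c\eta_T$.

In the first estimate of \eqref{exact}, the term $\eta_T$ dominates exactly when $a\le\frac2{4-p}$. In the second, it dominates exactly when $a\le\frac p2$. Since $\frac p2<\frac2{4-p}$, all cases are covered.

\emph{Part (b).} Suppose $A_T=o(T^{-\gamma})$ with $\gamma=\frac2{4-p}$. Lemma \ref{lem:variance} gives $\sum_t\eta_t=\infty$, $S_T=o(T^{1-\gamma})$ and $\sum_{t=T}^{2T-1}\eta_t^2\le CT^{1-2\gamma}$. As $\gamma>p/2$, summing over dyadic blocks and using \eqref{exponents} verifies \eqref{smallsteps}. Since $\frac{2(1-\gamma)}{2-p}=\gamma$, estimate \eqref{bias} gives $T^\gamma A_T\to\infty$, a contradiction.
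\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ls}]
The standing assumptions hold with $H=\ebb[XX^\top]$, and the noise is nondegenerate. By Proposition \ref{prop:pnorm}, part (a) and the first inequality in (b) follow from Theorem \ref{thm:mixed}. Part (c) is Theorem \ref{thm:upper}(b). The last assertion follows from the sufficiency proof of Theorem \ref{thm:iff}.

It remains to exclude $\ebb G(\theta_t)=o(t^{-p/2})$. Suppose this holds. In the coordinates with $H=I$, let $v\ne0$ be the vector for which $\inn{v,h}$ is one of the original coordinates of $w$ that vanish at $w^*$. The proof of Proposition \ref{prop:pnorm} and \eqref{growth} give $|\inn{v,h}|\le CG^{1/p}$ near $w^*$, and \eqref{Gfacts} gives the same bound elsewhere. By \eqref{bfacts} and Jensen's inequality,
$$\ebb|\inn{v,b_t}|\le C\big(\ebb G(\theta_t)\big)^{1/p}+CA_t=o(t^{-1/2}).$$
Put $V_j=\sum_{2^j\le t<2^{j+1}}\eta_t^2$ and $Q_j=\sum_{l\ge j}\sqrt{V_l}$. Since $A_t=O(t^{-p/2})$, \eqref{budget} gives $0<Q_j\le C2^{-j(p-1)/2}$. The Cauchy--Schwarz inequality on each block gives
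$$\sum_{t\ge2^j}\eta_t\ebb|\inn{v,b_t}|=o(Q_j).$$
As $\Theta_t\to0$, we have $\inn{v,\theta_t}=\sum_{s\ge t}\eta_s\ebb_t\inn{v,b_s}$. Hence $\ebb|\inn{v,\theta_{2^j}}|=o(Q_j)$. Summing \eqref{dual} over the $j$-th block now shows that
$$\ebb\Big|\sum_{2^j\le t<2^{j+1}}\eta_t\inn{v,\xi_t}\Big|=o(Q_j).$$
Replacing $\xi_t$ by $\zeta_t$ changes this sum by $o(\sqrt{V_j})$ in $L^2$. The resulting sum of independent centered variables has second moment at least $cV_j$ and fourth moment at most $CV_j^2$. By H\"older's inequality, its first absolute moment is at least $c\sqrt{V_j}$. Thus $\sqrt{V_j}=o(Q_j)$, that is, $Q_{j+1}/Q_j\to1$. This contradicts the geometric decay of $Q_j$.
\end{proof}

We finally show that Theorem \ref{thm:iff} needs a Lipschitz direction. Take $d=1$, $w^*=0$ and $\Psi(w)=|w|^p+w^2$ with $1<p<2$. Its gradient is $(p-1)$-H\"older but not Lipschitz at $0$, and $|h|\le C|\theta|^{q-1}$. The proof of \eqref{dualrate} used only the H\"older condition. With $a=p/2$ it gives $\ebb|h_T|^2\le CS_T^{-2/(2-p)}=O(1/T)$.

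\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:moment}]
It suffices to treat integers $k\ge2$. A nonnegative function with a Lipschitz gradient satisfies $|\nabla U|^2\le CU$ and $U(\theta-v)\le C(U(\theta)+|v|^2)$. Taylor's formula for $U^k$ therefore gives
$$U(\theta-v)^k\le U^k-kU^{k-1}\inn{\nabla U,v}+C\big(U^{k-1}|v|^2+|v|^{2k}\big),$$
with the right side evaluated at $\theta$. Write $U_t=U(\theta_t)$ and take $v=\eta_tg_t$. We have $\ebb_t|g_t|^2\le C(1+|h_t|^2)$ and $\ebb_t|g_t|^{2k}\le C(1+U_t^{k-1}|h_t|^2)$. For small $\eta_t$, the drift absorbs the terms containing $|h_t|^2$, leaving
\begin{equation}\label{momentrec}
\ebb_tU_{t+1}^k\le U_t^k-c_0\eta_tU_t^{k-1}\min\{U_t^\beta,U_t\}+C_0\eta_t^2U_t^{k-1}+C_0\eta_t^{2k}.\tag{A.1}
\end{equation}

Put $\ell_t=MS_t^{-\nu/\beta}$ and $\gamma_t=\frac{c_0}2\eta_t\ell_t^{\beta-1}$. Our assumptions give $\eta_t\le\kappa M^{-\beta}\ell_t^\beta$ and $\ell_t^{\beta-1}\ge M^{\beta-1}/S_t$. We can thus fix $M$ so large that
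$$\eta_t\le\min\Big\{1,\frac{c_0}{2C_0}\Big\}\ell_t^\beta,\qquad\frac{\ell_{t+1}^k}{\ell_t^k}\ge1-\frac{k\nu\eta_t}{\beta S_t}\ge1-\frac{\gamma_t}2 .$$
Then fix $S^*\ge1$ so that \eqref{momentrec}, $\ell_t\le1$ and $\gamma_t\le1$ hold whenever $S_t\ge S^*$.

Consider such a $t$. If $U_t\ge\ell_t$, then $\min\{U_t^\beta,U_t\}\ge\ell_t^{\beta-1}U_t$, and half of the drift in \eqref{momentrec} absorbs $C_0\eta_t^2U_t^{k-1}$. If $U_t<\ell_t$, that term and $\gamma_tU_t^k$ are both at most $\gamma_t\ell_t^k$. In either case $\eta_t^{2k}\le C\gamma_t\ell_t^k$. Hence
$$\ebb U_{t+1}^k\le(1-\gamma_t)\ebb U_t^k+C'\gamma_t\ell_t^k .$$
For $N\ge2C'$, the bound $\ebb U_t^k\le N\ell_t^k$ therefore passes from $t$ to $t+1$.

Up to and including the first index with $S_t\ge S^*$, we have $S_t\le S^*+\kappa$. In this range, the estimate
$$\nrm{2k}{\theta_{t+1}}\le(1+C\eta_t)\nrm{2k}{\theta_t}+C\eta_t$$
and the bound $U\le C(1+|\theta|^2)$ show that $\ebb U_t^k$ is bounded, with the required uniformity. Enlarging $N$ starts the induction and completes the proof.
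\end{proof}

\end{document}
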